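# Sharp Regret Bounds for Differentiable Contextual Bandit Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit policy that is differentiable in its parameters can be tuned by gradient ascent. Kveton et al. (2020) introduced such a policy, CoSoftElim, for $K$ arms with $d$ features each, and bounded its $n$-round regret by $\tilde O(K^2d\sqrt n)$. We show that its true worst-case regret is $\tilde\Theta(Kd\sqrt n)$, and that no temperature brings it below order $K\sqrt{dn}$. We then design a differentiable policy with regret $O(\sqrt{Kdn\log K\log n})$, which also improves the best published bound for non-differentiable policies. When all positive gaps are at least $\Delta$, the same policy is optimal up to a constant factor. We also identify the optimal constant. For small gaps and long horizons, the best worst-case regret of a policy that adapts to the gap is asymptotically
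$$2\sigma^2\big((K-1)d-1\big)\,\frac{\log(1/\Delta^2)\,\log(n\Delta^2)}{\Delta},$$
where $\sigma$ is the noise level. Our policy approaches this value arbitrarily closely.

## 1 Introduction

In a *contextual bandit*, an agent repeatedly sees a context, pulls one of $K$ arms, and receives a noisy reward. Its *regret* is the reward that it loses by not knowing the best arm for each context. We consider the model where every arm has its own $d$-dimensional linear reward function and the contexts form an arbitrary fixed sequence.

Kveton et al. (2020) proposed to meta-learn policies for this problem by gradient ascent. Their method needs a differentiable policy with low regret as its starting point. For this purpose they introduced CoSoftElim, and their main regret theorem bounds its regret by $\tilde O(K^2d\sqrt n)$. The best published bound for any policy is $\sqrt{Kdn\log K\log n}$ times a polynomial in $\log\log(Kn)$ (Li et al., 2019). With a minimum gap $\Delta$, exact regret constants are known for finitely many i.i.d. contexts (Hao et al., 2020; Tirinzoni et al., 2020). We know of none published for arbitrary context sequences.

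We make three contributions.

1. We determine the regret of CoSoftElim up to logarithmic factors. The original bound is loose by a factor of $K$, but the policy is suboptimal at every temperature.
2. We propose a differentiable policy, LaSoftElim, whose bound improves the original one by a factor of $K^{3/2}\sqrt d$. It also removes the iterated logarithms of Li et al. (2019) in this model.
3. We show that LaSoftElim has optimal gap-dependent regret, and we find the optimal leading constant. The constant is proportional to $(K-1)d-1$, the number of parameters that determine which arm is best.

Section 2 fixes the model. Section 3 presents the policies and their guarantees, and Section 4 gives lower bounds for all policies. Sections 5 and 6 cover prior work and open questions. The appendices contain the proofs.

## 2 Problem Setting

We write $[n]=\{1,\dots,n\}$ and $\|x\|_M=\sqrt{x^\top Mx}$, and $e_k$ is the $k$-th standard basis vector. The symbols $c$ and $C$ denote positive universal constants, and $\tilde O$ hides logarithmic factors.

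The model is that of Kveton et al. (2020). There are $K\ge2$ arms and $n\ge2$ rounds. The contexts $x_1,\dots,x_n\in\mathbb R^d$ are fixed in advance and satisfy $\|x_t\|_2\le L$. Arm $i$ has an unknown parameter $\theta_i$ with $\|\theta_i\|_2\le B$, and $\theta_*\in\mathbb R^{Kd}$ is the concatenation of these parameters. In round $t$, the agent sees $x_t$, pulls arm $I_t$, and observes $Y_{I_t,t}$, where
$$Y_{i,t}=\mu_{i,t}+Z_{i,t},\qquad \mu_{i,t}=x_t^\top\theta_i .$$
The $Z_{i,t}$ are independent, centered, and $\sigma^2$-sub-Gaussian. The agent knows $n,\sigma,L,B$.

The *gap* of arm $i$ in round $t$ is $\Delta_{i,t}=\max_j\mu_{j,t}-\mu_{i,t}\le2LB$. The regret of policy $\pi$ is
$$R(n,\theta_*;\pi)=\mathbb E\sum_{t=1}^n\Delta_{I_t,t}.$$
We write $\bar R(n,\Delta;\pi)$ for its supremum over all parameters, contexts, and noise distributions such that every positive gap is at least $\Delta$. Finally, let
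$$\kappa=(K-1)d-1 .$$

## 3 Differentiable Contextual Bandit Algorithms

Both policies below act on projected contexts $Wx_t$, where $W\in\mathbb R^{d\times d}$ is the matrix to be meta-learned. Like Kveton et al. (2020), we state regret bounds for $W=I_d$. They carry over to any $W$ for which the projected problem satisfies the assumptions of Section 2.

### 3.1 Contextual Soft Elimination

Let $G_{i,t}=\lambda I_d+\sum_{u<t:\,I_u=i}x_ux_u^\top$. Let $\hat\mu_{i,t}$ be the corresponding ridge estimate of $\mu_{i,t}$, and let $w_{i,t}=\|x_t\|_{G_{i,t}^{-1}}$. CoSoftElim pulls arm $i$ with probability
$$\pi_{i,t}\propto\exp[-S_{i,t}],\qquad S_{i,t}=\gamma\,\frac{(\max_j\hat\mu_{j,t}-\hat\mu_{i,t})^2}{w_{i,t}^2},$$
where $0/0=0$. Define
$$\beta=\sigma\sqrt{d\log\Big(1+\frac{nL^2}{d\lambda}\Big)+2\log(Kn)}+\sqrt\lambda B,\qquad c_2=2Kd\log\Big(1+\frac{nL^2}{Kd\lambda}\Big).$$

**Theorem 1.** *For any $\lambda\ge L^2$ and $0<\gamma\le2/\beta^2$, CoSoftElim satisfies*
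$$R(n,\theta_*;\pi)\le5\sqrt{Kn(\sigma^2c_2+\lambda\|\theta_*\|_2^2)}+\sqrt{nc_2\log K/\gamma}+2LB .$$

Theorem 8 of Kveton et al. (2020) uses $\gamma=c_1^{-2}$, where
$$c_1=\sigma\sqrt{Kd\log\big(n+n^2L^2/(Kd\lambda)\big)}+\sqrt\lambda L_*$$
and $L_*$ bounds $\|\theta_*\|_2$. We may take $B\le L_*$, and then $\beta\le\sqrt2c_1$. So Theorem 1 covers their policy unchanged and lowers its bound from $\tilde O(K^2d\sqrt n)$ to $\tilde O(Kd\sqrt n)$. The choice $\gamma=2/\beta^2$ gives $\tilde O(K\sqrt{dn}+d\sqrt{Kn})$. The next theorem shows that both rates are tight up to logarithmic factors.

**Theorem 2.** *Fix $\sigma,L,B,\lambda$. Let $d\ge3$, and let $n$ exceed a suitable polynomial in $K$ and $d$. For every $\gamma>0$, CoSoftElim has regret at least $c\sigma K\sqrt{dn}$ on some instance. For every $\gamma\ge n^{-1/2}$, it has regret at least $c\sqrt{Kdn/\gamma}$ on some instance.*

Appendix B proves both theorems. Since no temperature attains the rate $\sqrt{Kdn}$, we change the policy.

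### 3.2 Algorithm LaSoftElim

*Layered soft elimination* (LaSoftElim) examines each context at a sequence of increasingly fine levels. As in SupLinUCB (Auer, 2002; Chu et al., 2011), each level keeps its own data. The gap estimates of one level determine how precisely the next level measures each arm. A designated *leader* is measured much more precisely than the other arms.

**Parameters.** Fix $\eta\in(0,1/10]$ and define
$$\Lambda(\varepsilon)=\log\Big(e+\frac{L^2B^2}{\varepsilon^2}\Big),\qquad\Lambda_n=\Lambda\big(\sigma\sqrt{d/n}\big),\qquad\ell(\varepsilon)=\log\Big(e^4+\frac{Kn\varepsilon^2}{\sigma^2d\Lambda_n}\Big).$$
Draw $U$ uniformly from $[0,1]$ once, and let $\varepsilon_s=2LB\eta^{s-U}$ for all integers $s$. There are $N=\lceil\log n\rceil$ levels. For $s\in[N]$, set
$$\ell_s=\ell(\varepsilon_s),\qquad b_s=\sigma\sqrt{2\ell_s},\qquad\lambda_s=\Big(\frac{\eta b_s}{sB}\Big)^2.$$

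**Estimates.** Level $s$ stores a set of rounds $\mathcal T_{i,s}$ for each arm $i$, initially empty. In round $t$, it computes
$$G_i=\lambda_sI_d+\sum_{u\in\mathcal T_{i,s}}Wx_ux_u^\top W^\top,\qquad\hat\mu_i=(Wx_t)^\top G_i^{-1}\sum_{u\in\mathcal T_{i,s}}Wx_uY_{i,u},\qquad r_i=b_s\|Wx_t\|_{G_i^{-1}}.$$

**Soft tests.** Fix a smooth nondecreasing function $\phi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The test $\mathrm{Test}(z;a,a')$ *fires* with probability $\phi((z-a)/(a'-a))$, using fresh randomness. If it fires, then $z>a$. Otherwise $z<a'$.

Let $\mathrm{clip}$ be the projection onto $[1,1/\eta]$, and let $\psi(z)=\int_0^1\mathrm{clip}(z-\eta v)\phi'(v)\,dv$. Then $\psi$ is smooth and
$$1\le\psi(z)\le\mathrm{clip}(z)\le(1+\eta)\psi(z).\tag{1}$$

> **Algorithm 1 (LaSoftElim, round $t$).** Start with active set $A=[K]$, leader $J=1$, and gap estimates $g_i=0$. For $s=1,\dots,N$, using the estimates of level $s$:
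>
> 1. **Set targets.** Let $h_J=\eta\varepsilon_s$. For the other $i\in A$, let $h_i=\varepsilon_s\,\psi\big(g_i/((1+8\eta)\varepsilon_s)\big)$.
> 2. **Explore.** Visit the arms $i\in A$, leader first. If $\mathrm{Test}(r_i^2/h_i^2;\,1-\eta,\,1)$ fires, pull arm $i$, add $t$ to $\mathcal T_{i,s}$, and end the round.
> 3. **Eliminate.** Remove from $A$ each $i\ne J$ for which $\mathrm{Test}((\hat\mu_J-\hat\mu_i)/h_i;\,1+3\eta,\,1+4\eta)$ fires.
> 4. **Update the leader.** Visit the arms $i\in A$ in order, and set $J\gets i$ whenever $\mathrm{Test}(\hat\mu_i-\hat\mu_J;\,0,\,\varepsilon_s/s)$ fires. Then set $g_i=\hat\mu_J-\hat\mu_i$ for $i\in A$.
>
> If all $N$ levels are completed, pull $J$ and store nothing.

With rank-one updates, a round takes $O(Kd^2\log n)$ operations.

### 3.3 Reward Gradient

Let $O_t$ be the list of test outcomes in round $t$. We include $U$ and $O_1,\dots,O_{t-1}$ in the history $H_t$. The probability $p_W(O_t\mid H_t)$ is an explicit product, with one factor $\phi(\cdot)$ or $1-\phi(\cdot)$ per test.

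**Lemma 3.** *For any prior over instances, the Bayes reward $r(n;\pi_W)=\mathbb E\sum_tY_{I_t,t}$ of LaSoftElim is differentiable in $W$, and*
$$\nabla_Wr(n;\pi_W)=\sum_{t=1}^n\mathbb E\Big[\nabla_W\log p_W(O_t\mid H_t)\Big(\sum_{u=t}^nY_{I_u,u}-\bar Y_t\Big)\Big].$$
*The baseline $\bar Y_t$ can be any square-integrable function of $\theta_*$, all realized rewards, and $H_t$.*

The proof is in Appendix A. By this lemma, the GradBand algorithm of Kveton et al. (2020) applies to LaSoftElim.

### 3.4 Regret Bounds

Let $F(\varepsilon)=\sigma^2\Lambda(\varepsilon)\ell(\varepsilon)/\varepsilon$. We write $C_\eta$ for constants that are bounded by a universal power of $1/\eta$. For $\eta=1/10$, they are universal constants.

**Theorem 4.** *On every instance, LaSoftElim satisfies both*
$$R(n,\theta_*;\pi)\le C_\eta\Big(\sigma\sqrt{Kdn\Lambda_n\log K}+KdLB\Big)$$
*and*
$$R(n,\theta_*;\pi)\le C_\eta\Big(d\sum_iF(\Delta_i)+KdLB\Big).$$
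*Here $\Delta_i$ is the smallest positive gap of arm $i$, and arms that are always optimal are left out of the sum.*

The gap-free bound is within $O(\sqrt{\log K\log n})$ of optimal, because $d$ orthogonal contexts define $d$ separate $K$-armed bandits, whose total minimax regret is $\Omega(\sqrt{Kdn})$. The table compares it with earlier results, specialized to our model with $\sigma=L=B=1$.

| Policy | Gap-free regret | Minimum gap $\Delta$ |
|---|---|---|
| CoSoftElim (Kveton et al., 2020) | $\tilde O(K^2d\sqrt n)$ | |
| LinMED (Balagopalan and Jun, 2025), EQOL (Oh and Lee, 2026) | $\tilde O(Kd\sqrt n)$ | $\tilde O(K^2d^2/\Delta)$ |
| LinUCB with one ellipsoid per arm (Abbasi-Yadkori et al., 2011) | $\tilde O(d\sqrt{Kn})$ | $\tilde O(Kd^2/\Delta)$ |
| SquareCB (Foster and Rakhlin, 2020) | $\tilde O(K\sqrt{dn})$ | |
| VCL-SupLinUCB (Li et al., 2019) | $\sqrt{Kdn\log K\log n}\cdot\mathrm{poly}(\log\log Kn)$ | |
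| **LaSoftElim** | $O(\sqrt{Kdn\log K\log n})$ | $O(Kd\,\Lambda(\Delta)\ell(\Delta)/\Delta)$ |

To state the leading constant, fix $K,d\ge2$ and $\sigma,L,B$. We consider gaps $\Delta=\Delta(n)$ such that
$$\Delta\to0,\qquad\frac{\log(n\Delta^2)}{\log\log n}\to\infty .\tag{2}$$
This includes $\Delta=n^{-a}$ for every $a\in(0,1/2)$, as well as gaps that vanish arbitrarily slowly. Let
$$\Gamma_n=\frac{\sigma^2\log(1/\Delta^2)\log(n\Delta^2)}{\Delta}.$$

**Theorem 5.** *Under (2), LaSoftElim with any fixed $\eta$ satisfies*
$$\limsup_{n\to\infty}\frac{\bar R(n,\Delta;\pi)}{\Gamma_n}\le2\kappa\Big(1+\frac{C}{\log(1/\eta)}\Big).$$

Appendix C proves Theorems 4 and 5. The policy does not know the gaps in either theorem.

## 4 Lower Bounds

Given gaps that satisfy (2), we call a policy *efficient* if
$$\Delta\,\bar R(n,\xi\Delta;\pi)\le(n\Delta^2)^{o(1)}\quad\text{for every fixed }\xi\in(0,1].$$
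This is the analog of the consistency condition of Lai and Robbins (1985). Every policy with a $\mathrm{polylog}(n)/\Delta$ guarantee at all gaps is efficient, and this includes LaSoftElim.

**Theorem 6.** *Let $K,d\ge2$. The following bounds hold with Gaussian noise, even if the policy sees all contexts in advance.*

*(a) Let $m=\lfloor\log(LB/(64\Delta))\rfloor\ge1$ and $n\ge dm$. Every policy, even one that knows $\Delta$, satisfies*
$$\bar R(n,\Delta;\pi)\ge\frac{\sigma^2\kappa m}{26\Delta}\log\frac{n\Delta^2}{\sigma^2\kappa dm^2}.$$

*(b) Under (2), every efficient policy satisfies $\liminf_{n\to\infty}\bar R(n,\Delta;\pi)/\Gamma_n\ge2\kappa$.*

The proof is in Appendix D. Take $\sigma=L=B=1$, $\Delta\le1/200$, and $n\Delta^2\ge(Kdm)^3$. Then part (a) and Theorem 4 show that the minimax regret is
$$\Theta\big(Kd\log(1/\Delta)\log(n\Delta^2)/\Delta\big)$$
with universal constants. In particular, a factor of $\log^2n$ is unavoidable when $\Delta=n^{-a}$ with $a\in(0,1/2)$. Part (b) and Theorem 5 give the exact constant:
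$$\inf_{\pi\text{ efficient}}\ \limsup_{n\to\infty}\frac{\bar R(n,\Delta;\pi)}{\Gamma_n}=2\big((K-1)d-1\big).$$

## 5 Related Work

Soft elimination goes back to Maillard (2011). Boutilier et al. (2020) used it as a differentiable policy, and Bian and Jun (2022) proved its asymptotic optimality without contexts. Contextual softmax policies were given by Kveton et al. (2020), Yang and Toni (2020), and Balagopalan and Jun (2025). Theorem 1 keeps the observation of Kveton et al. (2020) that an underestimated optimal arm has probability $\Omega(1/K)$. It combines this with the idea of Foster and Rakhlin (2020) of charging regret to online regression error.

Splitting data into levels to obtain independence is due to Auer (2002) and Chu et al. (2011). Li et al. (2019) let the confidence vary across levels. We charge the first estimation failure at the scale of the active set, as do Auer and Ortner (2010) and Wang (2026), who uses this to remove logarithms for fixed action sets. Zhang et al. (2023) give a gap-dependent analysis of SupLinUCB, and a $\tilde O(Kd/\Delta)$ bound can also be extracted from the classical analysis. Our gap-dependent contribution is therefore the exact logarithms and the constant.

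Exact constants for linear bandits were obtained by Lattimore and Szepesvári (2017) for fixed arms, and by Hao et al. (2020) and Tirinzoni et al. (2020) for finitely many i.i.d. contexts. Those results concern a fixed instance, whereas ours is a worst case over context sequences. Measuring the leader more precisely than its rivals appears in double explore-then-commit (Jin et al., 2021). The random shift of a geometric grid is a standard device in online algorithms. The potential in Lemma 10 is the $D_s$ criterion of experimental design.

Our lower bound for general policies combines the change of measure of Lai and Robbins (1985) and Bubeck et al. (2013) with geometrically growing contexts. Li et al. (2019) used such contexts in a gap-free lower bound. Adaptively chosen contexts are a different problem, which Jin (2026) shows to be polynomially harder in the general linear model.

## 6 Conclusions

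A differentiable policy can be nearly minimax optimal and also approach the optimal gap-dependent constant. Some questions remain. We have not shown that the factor $\sqrt{\log K\log n}$ is necessary when each arm has its own parameter. Theorem 1 does not cover $\gamma>2/\beta^2$. Finally, the constants $C_\eta$ are large and we have run no experiments, so the practical value of LaSoftElim for meta-learning is untested.

## Appendix A. Gradient Proof

**Proof of Lemma 3.** Condition on $\theta_*$, $U$, and the table $Y$ of all rewards. A sequence of test outcomes determines all pulled arms, stored sets, active sets, and leaders. Given these, the argument of every test is smooth in $W$. So the conditional expected reward is a finite sum, over outcome sequences, of the total reward times the smooth function $\prod_tp_W(O_t\mid H_t)$.

A smooth nonnegative function has zero gradient wherever it vanishes. Hence sequences of probability zero do not contribute to the gradient, and for all others we use $\nabla p=p\nabla\log p$. The functions $\phi'$ and $\psi'$ are bounded and the estimates are linear in $Y$. Therefore the derivatives are bounded by a polynomial in $\|Y\|$, locally uniformly in $W$, and we may exchange differentiation and expectation.

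Finally, $\sum_o\nabla_Wp_W(o\mid H_t)=0$. So $\nabla_W\log p_W(O_t\mid H_t)$ has mean zero given $(\theta_*,Y,H_t)$. This removes the rewards before round $t$ and allows the baseline. ∎

## Appendix B. Analysis of CoSoftElim

### B.1 Sketch

An underestimated optimal arm is pulled with probability $\Omega(1/K)$. We compare its squared error with the expected squared error of the pulled arm, which costs a factor of $\sqrt K$ rather than $K$. This factor is unavoidable, because $K/2$ tied arms can crowd out an underestimated optimal arm.

### B.2 Regret Bound

We use two results of Abbasi-Yadkori et al. (2011). Their Theorem 2 and Lemma 10, applied to each arm with failure probability $1/(Kn)$, show that under any policy, with probability at least $1-1/n$,
$$|\hat\mu_{i,t}-\mu_{i,t}|\le\beta w_{i,t}\quad\text{for all }i\in[K],\ t\in[n].\tag{3}$$
Their Lemma 11 gives $\sum_tw_{I_t,t}^2\le c_2$ when $\lambda\ge L^2$.

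**Proof of Theorem 1.** Let $\mathbb E_t$ be the expectation given the history before round $t$. Let $D_t=\hat\mu_{I_t,t}-\mu_{I_t,t}$ and $v_t=\mathbb E_tD_t^2$. Fix a round in which the inequalities (3) hold, let $*$ be an optimal arm, and drop the index $t$ from the means, widths, and scores. Then
$$\Delta_{I_t,t}=(\mu_*-\hat\mu_{\max})+(\hat\mu_{\max}-\hat\mu_{I_t})+D_t.$$

If the first term is positive, then $0\le\hat\mu_{\max}-\hat\mu_*\le\beta w_*$. So $S_*\le2$ and $\pi_*\ge e^{-2}/K$. The first term is then at most $\mu_*-\hat\mu_*\le\sqrt{v_t/\pi_*}\le e\sqrt{Kv_t}$.

The second term equals $w_{I_t}\sqrt{S_{I_t}/\gamma}$. The softmax normalizer is at least $1$, so $S_i\le\log(1/\pi_i)$ and $\mathbb E_tS_{I_t}\le\log K$. By the Cauchy–Schwarz inequality,
$$\mathbb E_t\Delta_{I_t,t}\le(e\sqrt K+1)\sqrt{v_t}+\sqrt{\gamma^{-1}\log K\;\mathbb E_tw_{I_t,t}^2}.\tag{4}$$

To sum the $v_t$, let $Q_t=\sum_i\|\hat\theta_{i,t}-\theta_i\|_{G_{i,t}}^2$, where $\hat\theta_{i,t}$ is the ridge estimate before round $t$. For the pulled arm $i$, we have $\hat\theta_{i,t+1}=\hat\theta_{i,t}+G_{i,t+1}^{-1}x_t(Z_{i,t}-D_t)$. Expanding the square gives
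$$Q_{t+1}-Q_t=Z_{i,t}^2-\frac{(Z_{i,t}-D_t)^2}{1+w_{i,t}^2}.$$
Since $w_{i,t}\le1$, it follows that $\mathbb E_t[Q_{t+1}-Q_t]\le\sigma^2\mathbb E_tw_{I_t,t}^2-v_t/2$. As $Q_1=\lambda\|\theta_*\|_2^2$ and $Q_{n+1}\ge0$,
$$\sum_t\mathbb Ev_t\le2(\sigma^2c_2+\lambda\|\theta_*\|_2^2).$$
Now sum (4) over rounds, and use the Cauchy–Schwarz inequality and $\sqrt2(e\sqrt K+1)\le5\sqrt K$. Rounds in which (3) fails add at most $2LB$ in expectation. ∎

### B.3 Tightness

**Proof of Theorem 2.** In both constructions, leftover rounds have context $0$. Every requirement that $n$ is large holds once $n$ exceeds a polynomial in $K$ and $d$.

*The bound $\sqrt{Kdn/\gamma}$.* Show each context $Le_k$ for $n'=\lfloor n/d\rfloor$ rounds, and let the rewards be noiseless. Arm $1$ has mean $\Delta=\sqrt{K/(5\gamma n')}$ in all these contexts, which respects the norm bound for large $n$. The other arms have parameter $0$.

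In any of these rounds, at least half of the suboptimal arms have been pulled at most $2n'/(K-1)\le4n'/K$ times in the current context. Their scores are at most $\gamma\Delta^2(\lambda/L^2+4n'/K)\le1$. So a suboptimal arm is pulled with probability at least $1/(1+2e)>1/7$, and the regret is at least $dn'\Delta/7\ge c\sqrt{Kdn/\gamma}$.

*The bound $\sigma K\sqrt{dn}$.* The first $K'=\lfloor K/2\rfloor$ arms are *candidates* and have $\mathcal N(0,\sigma^2)$ noise. The others are *decoys*, with parameter $0$ and no noise. Let
$$m=\Big\lfloor\frac{n}{KK'(d-2)}\Big\rfloor,\qquad\Delta=\frac{\sigma}{\sqrt m},\qquad a_i=\frac iK,\qquad\bar e=\sum_{k\ge3}e_k.$$
For each $i\in[K']$ and $k\ge3$, block $(i,k)$ consists of $Km$ consecutive rounds with context $x^{i,k}$. The contexts and the candidates' parameters are
$$x^{i,k}=\frac L2(-a_i^2e_1+2a_ie_2+e_k),\qquad\theta_j=\frac{B}{2\sqrt d}(e_1+a_je_2-a_j^2\bar e)+\frac{2\Delta}{L}\bar e.$$
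Candidate $j$ has mean $\Delta-LB(a_i-a_j)^2/(4\sqrt d)$ in block $(i,k)$. So arm $i$ is optimal, the decoys have gap $\Delta$, and the other candidates have gap at least $\Delta'=LB/(4K^2\sqrt d)$. For large $n$, the norm bounds hold and $\Delta'\ge K\Delta$. We may assume that the regret $R$ is at most $\sigma K\sqrt{dn}$.

Fix block $(i,k)$. Let $\hat\mu$ and $w$ be the estimate and width of arm $i$ at its start, and let $p=w^{-2}$. Draw in advance the i.i.d. rewards $y_1,y_2,\dots$ of successive pulls of arm $i$ in the block. After $u$ such pulls, its estimate is $(p\hat\mu+y_1+\dots+y_u)/(p+u)$.

Let $T$ count earlier pulls of arm $i$ in blocks $(j,k)$ with $j\ne i$, so that $\mathbb ET\le R/\Delta'$. The inequality $(e_k^\top x)^2\le\|x\|_{G^{-1}}^2\|e_k\|_G^2$ gives $p\le4\lambda/L^2+T$. Let $E$ be the event that $T\le n^{2/3}$ and (3) holds. Then $\mathbb P(\bar E)\le R/(\Delta'n^{2/3})+1/n$. On $E$, for large $n$,
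$$p\hat\mu\le p\Delta+\beta\sqrt p\le\sigma\sqrt m.$$

Let $X$ count the $u<m$ with $y_1+\dots+y_u\le-\sigma\sqrt m$. Each $u\in[m/4,m)$ is counted with probability at least $\mathbb P(\mathcal N(0,1)\le-4)$. Hence $\mathbb E[X\mathbb 1\{E\}]\ge cm$ for large $n$. Let $X'$ count the pulls of arm $i$ in the block that are made while its estimate is nonpositive. Let $E'$ be the event that arm $i$ is pulled fewer than $m$ times in the block. Then
$$X\mathbb 1\{E\}\le X'+m\mathbb 1\{E'\}.$$

The decoys always have estimate $0$. So when the estimate of arm $i$ is nonpositive, either all decoys have score $0$ or another candidate has score $0$. In both cases, the expected regret of the round is at least $(K\Delta/2)\pi_{i,t}$. The expected regret of the block is therefore at least $(K\Delta/2)\mathbb EX'$. It is also at least $(K\Delta/2)m\mathbb P(E')$. Averaging the two bounds gives $cKm\Delta$. Summing over blocks yields $R\ge cn\Delta$, and $\Delta\ge\sigma K\sqrt{d/n}/3$. ∎

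## Appendix C. Analysis of LaSoftElim

### C.1 Sketch

The rounds stored at a level do not depend on the noise of that level. This gives confidence intervals without a factor of $\sqrt d$ (Lemma 7). Arms that reach level $s$ have gaps $O(\varepsilon_s)$ (Lemma 8), and the level stores few rounds (Lemma 9). Geometric sums then give Theorem 4.

For Theorem 5, a pull with gap $D$ raises a log-determinant by about $D^2/(2\sigma^2\ell)$. The usual elliptical potential would allow a total increase of $Kd\log(1/\Delta^2)$. However, the best arm does not change when all parameters are shifted by a common vector or multiplied by a positive scalar. Lemma 10 removes these $d+1$ directions, which leaves $\kappa$.

### C.2 Regret Bound

We need three elementary facts:
$$\sqrt\varepsilon F(\varepsilon)\text{ is nonincreasing},\qquad F(\varepsilon/a)\le a^3F(\varepsilon)\text{ for }a\ge1,\qquad\Lambda_n\le2(\Lambda(\varepsilon)+\ell(\varepsilon)).\tag{5}$$
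The first holds because $d\log\ell/d\log\varepsilon\le2/\ell\le1/2$. The second follows from $\Lambda(\varepsilon/a)\le\Lambda(\varepsilon)+2\log a\le a^2\Lambda(\varepsilon)$. The third follows from $e^{\Lambda_n}\le\Lambda_ne^{\Lambda(\varepsilon)+\ell(\varepsilon)}$ and $\log\Lambda_n\le\Lambda_n/2$.

We condition on $U$ until the last step of Section C.3. The estimates of level $s$ are defined in every round, whether or not the round reaches that level. We call level $s$ *accurate* in round $t$ if $|\hat\mu_i-\mu_{i,t}|\le(1+\eta)r_i$ for all $i\in[K]$.

**Lemma 7.** *(a) Level $s$ is inaccurate in a given round with probability at most $2\sigma^2d\Lambda_n/(n\varepsilon_s^2)$.*

*(b) Let $y>0$ and $m_s=1+d\log_2(1+nL^2/\lambda_s)$. With probability at least $1-2Kdm_se^{-y/(4d)}$, the estimates of level $s$ satisfy*
$$|\hat\mu_i-\mu_{i,t}|\le\Big(\sqrt{y/(2\ell_s)}+\eta/s\Big)r_i\quad\text{for all arms and rounds}.$$

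**Proof.** Give each level an independent copy of the noise table, and let a round stored at level $s$ use copy $s$. Only one reward is observed per round, so the law of the process is unchanged. Draw in advance one uniform variable for each possible test. Let $\mathcal F_s$ be generated by $U$, these variables, and noise copies $1,\dots,s$.

We claim that whether round $t$ enters level $s$, and the state $(A,J,g)$ with which it does so, are $\mathcal F_{s-1}$-measurable for all $t$. This is clear for $s=1$. Suppose that it holds for $s$. Steps 1 and 2 use no rewards of level $s$. So, by induction on $t$, the sets $\mathcal T_{i,s}$ at all times are $\mathcal F_{s-1}$-measurable. Steps 3 and 4 use only copy $s$ in addition, which proves the claim for $s+1$.

Thus, given $\mathcal F_{s-1}$, level $s$ is a fixed-design regression. Fix arm $i$. Let $G_t$ be its level-$s$ matrix in round $t$, and let $\zeta_t=\sum_{u\in\mathcal T_{i,s},\,u<t}x_uZ_{i,u}$. Then
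$$\hat\mu_i-\mu_{i,t}=x_t^\top G_t^{-1}\zeta_t-\lambda_sx_t^\top G_t^{-1}\theta_i.$$
The second term has absolute value at most $\sqrt{\lambda_s}B\|x_t\|_{G_t^{-1}}=\eta r_i/s$. The first is $\sigma^2\|x_t\|^2_{G_t^{-1}}$-sub-Gaussian, so it exceeds $r_i$ in absolute value with probability at most $2e^{-\ell_s}$. A union bound over arms proves (a).

For (b), group the rounds by the value of $\lfloor\log_2(\det G_t/\lambda_s^d)\rfloor$. There are at most $m_s$ groups. Let $\bar G$ be the last matrix of a group. Within the group, $G_t\preceq\bar G$ and $\det\bar G\le2\det G_t$, which imply $\bar G\preceq2G_t$.

Up to the end of the group, each coordinate of $\bar G^{-1/2}\zeta_t$ is a sum of independent sub-Gaussian terms with total variance proxy at most $\sigma^2$. By the maximal inequality, its square ever exceeds $y\sigma^2/(2d)$ with probability at most $2e^{-y/(4d)}$. A union bound over coordinates, groups, and arms gives $\|\zeta_t\|^2_{G_t^{-1}}\le y\sigma^2$ for all $t$. The Cauchy–Schwarz inequality then yields (b). ∎

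We say that a round *enters level $N+1$* if it completes level $N$. Let $c_0=4\eta^{-3}$.

**Lemma 8.** *Suppose that a round enters level $s$ and that levels $1,\dots,s-1$ are accurate in it. Then, on entry, all optimal arms are active, the leader has gap at most $3\varepsilon_{s-2}$, and every active arm has gap at most $4\varepsilon_{s-3}=c_0\varepsilon_s$.*

**Proof.** For $s=1$, all gaps are at most $2LB\le\varepsilon_0$. Suppose that the claim holds for $s$, and that level $s$ is accurate and completed. Then $r_i<h_i\le\varepsilon_{s-1}$ for all active arms, and $h_J\le\eta h_i$ for $i\ne J$. So in Step 3,
$$|(\hat\mu_J-\hat\mu_i)-(\mu_{J,t}-\mu_{i,t})|\le(1+\eta)^2h_i\le(1+3\eta)h_i.$$
Hence no optimal arm is removed. Every survivor has gap at most $3\varepsilon_{s-2}+(2+7\eta)\varepsilon_{s-1}\le4\varepsilon_{s-2}$.

In Step 4, the estimate of the leader never decreases, and it ends within $\varepsilon_s/s$ of the largest active estimate. So the new leader has gap at most $2(1+\eta)\varepsilon_{s-1}+\varepsilon_s\le3\varepsilon_{s-1}$. ∎

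**Lemma 9.** *At all times, $|\mathcal T_{i,s}|\le C_\eta d\,\Lambda(\varepsilon_s)(1+\sigma^2\ell_s/\varepsilon_s^2)$.*

**Proof.** Each stored round has $\|x_t\|^2_{G_i^{-1}}>q$, where $q=\eta^2\varepsilon_s^2/(2b_s^2)$. It therefore multiplies $\det G_i$ by at least $1+q$. Write $L^2/\lambda_s=aq$, where $a=2s^2L^2B^2/(\eta^4\varepsilon_s^2)$, and let $y=|\mathcal T_{i,s}|/d$. The determinant–trace inequality gives $(1+q)^y\le1+aqy$.

If $y\ge2$, Bernoulli's inequality gives $(1+q)^y-1\ge(1+q)^{y/2}qy/2$, and so $(1+q)^{y/2}\le2a$. Thus
$$y\le\max\{2,\ 2(1+1/q)\log(2a)\}.$$
Finally, $s\le10^{s-1}\le2LB/\varepsilon_s$, which implies $\log(2a)\le C_\eta\Lambda(\varepsilon_s)$. ∎

**Proof of Theorem 4.** We show that for any $\delta_1,\dots,\delta_K>0$,
$$\mathbb E\sum_t\Delta_{I_t,t}\mathbb 1\{\Delta_{I_t,t}\ge\delta_{I_t}\}\le C_\eta d\Big(\sum_iF(\delta_i)+KLB\Big).\tag{6}$$
Call a round *clean* if all levels that it completes are accurate, and let $\delta=\min_i\delta_i$.

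In a round that is not clean, let $s$ be the first inaccurate level. Active sets only shrink, so the pulled arm has gap at most $c_0\varepsilon_s$ by Lemma 8. By Lemma 7(a), such rounds contribute at most
$$\sum_{s:\,c_0\varepsilon_s\ge\delta}\frac{2c_0\sigma^2d\Lambda_n}{\varepsilon_s}\le\frac{C_\eta\sigma^2d\Lambda_n}{\delta}.\tag{7}$$
By (5), this is at most $C_\eta dF(\delta)$.

Clean rounds that complete all levels contribute at most $nc_0\varepsilon_{N+1}\le2c_0LB$.

A clean round stored at level $s$ has gap at most $c_0\varepsilon_s$. By Lemma 9 and (5), for any $\varepsilon>0$,
$$\sum_{s:\,\varepsilon_s\ge\varepsilon}c_0\varepsilon_s|\mathcal T_{i,s}|\le C_\eta d\sum_{s\ge1:\,\varepsilon_s\ge\varepsilon}\big(F(\varepsilon_s)+\varepsilon_s\Lambda(\varepsilon_s)\big)\le C_\eta d\big(F(\varepsilon)+LB\big).\tag{8}$$
The last step sums two geometric series, using $F(\varepsilon_s)\le\sqrt{\varepsilon/\varepsilon_s}\,F(\varepsilon)$ and $\varepsilon_s\Lambda(\varepsilon_s)\le C\sqrt{LB\varepsilon_s}$. Taking $\varepsilon=\delta_i/c_0$ and applying (5) proves (6).

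The gap-dependent bound is (6) with $\delta_i=\Delta_i$, where we let $\delta_i\to\infty$ for arms that are always optimal. For the gap-free bound, set all $\delta_i$ to
$$\delta=\sigma\sqrt{Kd\Lambda_n\log K/n}.$$
Then $\Lambda(\delta)\le\Lambda_n$ and $\ell(\delta)=\log(e^4+K^2\log K)\le C\log K$, so $KdF(\delta)\le Cn\delta$. Gaps below $\delta$ add at most $n\delta$. ∎

### C.3 Leading Constant

Let $e_i\otimes x\in\mathbb R^{Kd}$ be the vector with $x$ in block $i$ and zeros elsewhere.

**Lemma 10.** *Consider any set of $T$ rounds. For each of them, let $z_t=e_{I_t}\otimes x_t$ and $V_t=\lambda I_{Kd}+\sum_{u<t}z_uz_u^\top$, where the sum is over this set. Let $\mathcal C$ be a subset in which every round $t$ has $\Delta_{I_t,t}\in[\Delta,2^k\Delta)$ and has an optimal arm $j_t$ with $\|e_{j_t}\otimes x_t\|_{V_t^{-1}}\le\omega$. Then, after deleting at most $k\lceil\omega^{-2}\rceil$ rounds from $\mathcal C$,*
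$$\sum_{t\in\mathcal C}\Big[\log\big(1+\|z_t\|^2_{V_t^{-1}}\big)-25\omega^2\Big]\le\kappa\log(1+TL^2/\lambda).$$

**Proof.** We may assume that $\mathcal C$ is nonempty, so the $\theta_i$ are not all equal. Then the subspace
$$\mathcal V=\{a\theta_*+(\nu,\dots,\nu):a\in\mathbb R,\ \nu\in\mathbb R^d\}$$
has dimension $d+1$. Let the columns of $Q$ be an orthonormal basis of $\mathcal V$, and define
$$\Phi(V)=\log\det V-\log\det(Q^\top VQ).$$
This is the log-determinant of a $\kappa\times\kappa$ Schur complement of $V$. Hence $\Phi(\lambda I_{Kd})=\kappa\log\lambda$ and $\Phi(V)\le\kappa\log\|V\|_2$. So the total increase of $\Phi$ over the $T$ rounds is at most $\kappa\log(1+TL^2/\lambda)$.

By the matrix determinant lemma, the increase in round $t$ is
$$\log\big(1+\|z_t\|^2_{V_t^{-1}}\big)-\log(1+\chi_t^2),\qquad\chi_t=\max\{|z_t^\top v|:v\in\mathcal V,\ \|v\|_{V_t}=1\}.$$
This is nonnegative because $\chi_t\le\|z_t\|_{V_t^{-1}}$. It remains to show that $\chi_t\le5\omega$ for the rounds that we keep.

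Split $\mathcal C$ into $k$ classes by the dyadic range of the gap, and delete the first $\lceil\omega^{-2}\rceil$ rounds of each class. Fix a remaining round $t$ and a vector $v=a\theta_*+(\nu,\dots,\nu)$ with $\|v\|_{V_t}=1$. For $u\in\mathcal C$ with $u\le t$, let $y_u=e_{j_u}\otimes x_u$. Since $V_u\preceq V_t$,
$$|y_u^\top v|\le\omega,\qquad(y_u-z_u)^\top v=a\Delta_{I_u,u}.$$
Because $\sum_{u<t}(z_u^\top v)^2\le1$, some deleted round $u$ in the class of $t$ has $|z_u^\top v|\le\omega$. For this round, $|a|\Delta_{I_u,u}\le2\omega$. Therefore $|a|\Delta_{I_t,t}\le4\omega$ and $|z_t^\top v|\le5\omega$. ∎

**Proof of Theorem 5.** Fix $M\ge1$. The asymptotic notation below may depend on $K,d,\sigma,L,B,\eta,M$, but it is uniform over instances and over $U$. By (2), whenever $\varepsilon=\Theta(\Delta)$, we have $\Lambda(\varepsilon)\sim\log(1/\Delta^2)$ and $\ell(\varepsilon)\sim\log(n\Delta^2)$. Both diverge, and $F(\Delta)\sim\Gamma_n$.

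*Step 1: Reduction to a few levels.* By (7) and (5), rounds that are not clean cost $O(\Lambda_n/\Delta)=o(\Gamma_n)$. Clean rounds that complete all levels cost $O(1)$. By (8) and (5), clean rounds stored at levels with $\varepsilon_s>M\Delta$ cost at most $(C_\eta KdM^{-1/2}+o(1))\Gamma_n$. Clean rounds stored at levels with $\varepsilon_s<\Delta/c_0$ cost nothing.

The remaining levels form the *window*. There are $O(1)$ of them, and they have $s=\Theta(\log(1/\Delta))$. By (8), their clean rounds cost $O(\Gamma_n)$ with certainty.

*Step 2: Uniform accuracy.* Apply Lemma 7(b) with $y=8d\log\log n$ to the window and the two levels before it. Since $m_s=O(\log n)$, the resulting event $E$ has probability $1-o(1)$. By Step 1, we may assume $E$ at a cost of $o(\Gamma_n)$.

By (2), the factor multiplying $r_i$ in Lemma 7(b) is $o(1)$. When one of these levels is completed, its active arms have $r_i<\varepsilon_{s-1}=O(\Delta)$. So, for large $n$, every such completed level has
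$$|\hat\mu_i-\mu_{i,t}|\le\eta\Delta/2\ \text{ for active }i,\qquad\varepsilon_s/s\le\eta\Delta.\tag{9}$$

*Step 3: Targets track gaps.* Consider a clean round $t$ that is stored at a window level $s$ and pulls arm $i$ with gap $D\ge\Delta$. This round completed levels $s-2$ and $s-1$ with all optimal arms active. By (9), the leaders that enter levels $s-1$ and $s$ have gap at most $2\eta\Delta<\Delta$, so they are optimal. On entry to both levels, $|g_i-D|\le\eta\Delta\le\eta D$.

Arm $i$ survived elimination at level $s-1$. By (1) and (9),
$$(1-\eta)D<(1+4\eta)\max\Big\{\varepsilon_{s-1},\ \frac{(1+\eta)D}{1+8\eta}\Big\}.$$
Since $(1+4\eta)(1+\eta)\le(1-\eta)(1+8\eta)$, the maximum must be its first term. Hence
$$D\le(1+8\eta)\varepsilon_{s-1}\le2\varepsilon_{s-1}.\tag{10}$$
By (1) and (10), the target at level $s$ satisfies
$$h_i\ge\max\{\varepsilon_s,\alpha D\},\qquad\alpha=\frac{1-\eta}{(1+\eta)(1+8\eta)}.$$
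With $q_t=(1-\eta)h_i^2/b_s^2$, this gives
$$D\le\frac{2\sigma^2\ell_s\,q_t}{(1-\eta)\alpha^2\max\{\Delta,\varepsilon_s\}}.\tag{11}$$

*Step 4: The cost of one level.* Apply Lemma 10 to all rounds stored at level $s$, with $\lambda=\lambda_s$ and with $\mathcal C$ the rounds considered in Step 3. Their gaps lie in $[\Delta,c_0M\Delta]$, so $k=O(1)$. In each of them the leader is optimal, was tested first, and did not fire. So we may take $\omega=\eta\varepsilon_s/b_s$. The deleted rounds cost $O(\ell_s/\Delta)=o(\Gamma_n)$.

The test of the pulled arm fired, so $\|z_t\|^2_{V_t^{-1}}>q_t$. Moreover, $q_t=o(1)$ and $25\omega^2\le25\eta^2q_t/(1-\eta)\le3\eta q_t$. Thus each summand in Lemma 10 is at least $(1-4\eta)q_t$ for large $n$. By Lemma 9, $TL^2/\lambda_s=O(s^2\Lambda(\varepsilon_s)/\Delta^2)$. Therefore
$$(1-4\eta)\sum_{t\in\mathcal C}q_t\le(1+o(1))\,\kappa\log(1/\Delta^2).$$
By (11), the clean rounds of level $s$ cost at most
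$$2\kappa(1+C\eta)\,\Gamma_n\,\frac{\Delta}{\max\{\Delta,\varepsilon_s\}}+o(\Gamma_n).$$

*Step 5: Averaging over the shift.* By (10), only levels with $\varepsilon_{s-1}\ge\Delta/2$ contribute. At most one of them has $\varepsilon_s<\Delta/2$. The points $\log\varepsilon_s$ form a uniformly shifted lattice with spacing $\log(1/\eta)$. Hence
$$\mathbb E_U\sum_{s:\,\varepsilon_{s-1}\ge\Delta/2}\frac{\Delta}{\max\{\Delta,\varepsilon_s\}}\le1+\frac1{\log(1/\eta)}\int_{\Delta/2}^\infty\frac{\Delta}{\varepsilon^2}\,d\varepsilon=1+\frac2{\log(1/\eta)}.$$
Combine the five steps, let $n\to\infty$, and then let $M\to\infty$. ∎

## Appendix D. Analysis of the Lower Bounds

### D.1 Sketch

We slowly increase one coordinate of the context while keeping the gaps near $\Delta$. At each new scale, the agent must rule out that a suboptimal arm has just become optimal. Pulls at smaller scales say little about this. A change of the best arm near the end gives $\kappa$ arm–coordinate pairs, each with order $\log(1/\Delta)$ scales.

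### D.2 Regret Bound

**Proof of Theorem 6.** Rescale contexts and parameters so that $L=B=2b$, which leaves $LB$ unchanged. Fix $\xi\in(0,1]$ and let
$$m=\Big\lfloor\frac1\xi\log\frac{\xi^2LB}{16\Delta}\Big\rfloor,\qquad\rho_j=\frac{e^{\xi j}\Delta}{\xi b}\quad(j\in[m]).$$
Assume that $m\ge1$ and $n\ge dm$. Then $\Delta\le b^2/4$ and $\rho_j\le\xi b/4$. We abbreviate $\bar R(n,\cdot\,;\pi)$ to $\bar R(\cdot)$.

*Base instance.* Let $\theta_1=be_1$, $\theta_2=(\Delta/b)e_2$, and $\theta_i=0$ for $i\ge3$. The noise is $\mathcal N(0,\sigma^2)$. Block $(k,j)$ has $n'=\lfloor n/(dm)\rfloor$ rounds with context
$$(\Delta/b)e_1-\rho_je_k\quad\text{if }k\ge2,\qquad\qquad be_2-\rho_je_1\quad\text{if }k=1.$$
The blocks are shown in the order $k=2,\dots,d,1$, with $j$ increasing for each $k$. If $K=2$, we omit the blocks with $k=1$. Leftover rounds have context $0$.

The best arm is arm $1$ when $k\ge2$ and arm $2$ when $k=1$. It has mean $\Delta$, and all other means are nonpositive.

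*Alternatives.* Consider the triples $(i,k,j)$ with $i\ge2$ and $k\ge2$, or with $i\ge3$ and $k=1$. There are $((K-1)(d-1)+K-2)m=\kappa m$ of them. Alternative $(i,k,j)$ keeps all contexts and replaces $\theta_i$ by
$$\theta_i-e^{\xi/2}(\Delta/\rho_j)e_k.$$
All contexts and parameters have norm at most $2b$.

In block $(k,j')$, the new mean of arm $i$ minus the mean of the formerly best arm is
$$\Delta\big(e^{\xi(j'-j+1/2)}-1-\iota\big),$$
where $\iota=\rho_{j'}/b\le\xi/4$ if $i=k=2$, and $\iota=0$ otherwise. This is at least $\xi\Delta/4$ for $j'\ge j$, and at most $-\xi\Delta/4$ for $j'<j$.

In all other blocks, the mean of arm $i$ does not increase. This can affect the best arm only when $i=k=2$, in the blocks $(1,j')$. There the mean of arm $2$ falls by at least $4\Delta$, arm $1$ has mean at most $-\Delta$, and the remaining arms have mean $0$. So in every alternative, all positive gaps are at least $\xi\Delta/4$.

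*Change of measure.* Let $\mathbb P$ and $\mathbb P'$ be the laws of the history up to the end of block $(k,j)$, under the base instance and under alternative $(i,k,j)$. Let $E$ be the event that arm $i$ is pulled at least $n'/2$ times in that block. By Markov's inequality,
$$\mathbb P(E)+\mathbb P'(\bar E)\le\frac{2\bar R(\Delta)}{n'\Delta}+\frac{8\bar R(\xi\Delta/4)}{\xi n'\Delta}\le\frac{20dm\,\bar R(\xi\Delta/4)}{\xi n\Delta}.$$
The Bretagnolle–Huber inequality states that the left side is at least $\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With the chain rule for the divergence, we get
$$\frac{e^\xi\Delta^2}{2\sigma^2}\,\mathbb E\sum_t\mathbb 1\{I_t=i\}\frac{(e_k^\top x_t)^2}{\rho_j^2}\ \ge\ \log\frac{\xi n\Delta}{40dm\,\bar R(\xi\Delta/4)}.\tag{12}$$
The sum runs to the end of block $(k,j)$, and the expectation is under the base instance.

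Now add (12) over all triples. A pull of arm $i$ in block $(k',j')$ can contribute in only two ways:

- to the triples $(i,k',j)$ with $j\ge j'$, with weight $e^{-2\xi(j-j')}$;
- if $k'\ge2$, to the triples $(i,1,j)$, with weight $\xi^2e^{-2\xi j}$.

Its total weight is therefore at most $(1+\xi^2)/(1-e^{-2\xi})$. Only suboptimal pulls contribute, and their expected number is at most $\bar R(\Delta)/\Delta$. It follows that
$$\bar R(\Delta)\ge\frac{2(1-e^{-2\xi})}{e^\xi(1+\xi^2)}\cdot\frac{\sigma^2\kappa m}{\Delta}\,\log\frac{\xi n\Delta}{40dm\,\bar R(\xi\Delta/4)}.\tag{13}$$

*Part (a).* Apply (13) with $\xi=1$ and with $4\Delta$ in place of $\Delta$, and use $\bar R(\Delta)\ge\bar R(4\Delta)$. For $y=13\Delta\bar R(\Delta)/(\sigma^2\kappa m)$, this gives
$$y\ge\log\frac{n\Delta^2}{\sigma^2\kappa dm^2y}.$$
The claim follows from $2y\ge y+\log y$.

*Part (b).* For fixed $\xi$, we have $m\sim\log(1/\Delta^2)/(2\xi)$, and $m=O(\log n)=(n\Delta^2)^{o(1)}$ by (2). For an efficient policy, the logarithm in (13) is thus at least $(1-o(1))\log(n\Delta^2)$. Hence
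$$\liminf_{n\to\infty}\frac{\bar R(\Delta)}{\Gamma_n}\ge\kappa\,\frac{1-e^{-2\xi}}{\xi e^\xi(1+\xi^2)}.$$
The right side tends to $2\kappa$ as $\xi\to0$. ∎
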